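# The Local Rate of Total Variation Denoising in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Total variation denoising is a standard method for nonparametric regression on multivariate domains. Its worst-case risk over functions of bounded variation is well understood. In dimension $d\ge2$, however, its rate of convergence where the regression function is smooth has not been determined. We determine this rate, up to logarithmic factors, for the isotropic penalty under Gaussian noise. Let $n$ be the sample size and let the penalty $\lambda$ exceed $n^{-1/d}$ by a polylogarithmic factor. Near a smooth, non-critical point, we show that the uniform error is at most of order $\lambda+(n\lambda^{(d-1)/2})^{-1/3}$. If the level surfaces have nonzero mean curvature, even the local $L^1$ error is of this order. The best rate over all penalties is $n^{-\min\{2/(d+5),\,1/d\}}$, which for images is $n^{-2/7}$. This is polynomially faster than the minimax rate for Lipschitz functions and polynomially slower than the one for twice differentiable functions. Both bounds come from measuring how the optimal objective value responds to a deformation that preserves the law of the noise.

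## 1 Introduction

This paper concerns the accuracy of total variation denoising away from edges. Suppose we denoise a medical scan and read off the intensity inside an organ, or denoise a spatial risk map and trace the contour where the risk crosses a threshold. We choose the total variation penalty [17] because the signal may jump somewhere. Yet the quantity we report comes from a region where the signal varies smoothly, and there the estimator tends to replace slopes by staircases. How large is the resulting error, and how should we set the penalty to make it small?

In one dimension, local behavior has been studied in detail [2, 4, 14], and the characteristic rate is $n^{-1/3}$. In dimension $d\ge2$, the main guarantees are global. On a grid, the root mean squared error is $n^{-1/(2d)}$ up to logarithms, which is minimax over functions of bounded variation [12, 18]. That bound is governed by rough signals and does not identify the error at a smooth point. The obstacle to a local analysis is that the level surfaces of the estimator solve a geometric optimization problem in which they fit the noise at every scale.

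We answer the question for the isotropic penalty in every dimension $d\ge2$. The error has a bias term of order $\lambda$ and a stochastic term of order $(n\lambda^{(d-1)/2})^{-1/3}$, and we prove upper and lower bounds that match up to logarithms. We then optimize over all penalties. In dimensions two, three and four, the best penalty is polynomially larger than the one that the global theory recommends.

## 2 Problem Set Up and Total Variation Denoising

Fix $d\ge2$ and write $m=d-1$ and $\ell=\log n$. We observe
$$dY=f\,dx+n^{-1/2}\,dW$$
on the torus $\mathbb R^d/\mathbb Z^d$, where $f$ is bounded and $W$ is Gaussian white noise. Section 3.2 treats $n$ samples on a grid.

We first turn the observation into an image at the resolution of $n$ pixels. Let $K$ be a smooth radial probability density supported in the unit ball, let $K_\delta=\delta^{-d}K(\cdot/\delta)$, and take any $\delta\in[n^{-1/d},\,n^{-1/d}\ell^3]$. Set
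$$Y_\delta=K_\delta*dY=f_\delta+w,\qquad f_\delta=K_\delta*f .$$
When $\delta=n^{-1/d}$, the noise $w$ has variance of order one and is independent at distances beyond $2\delta$, like pixel noise. The estimator is
$$\hat f_\lambda=\operatorname*{arg\,min}_g\ \frac12\int(g-Y_\delta)^2+\lambda\,\mathrm{TV}(g),\qquad \mathrm{TV}(g)=\int|\nabla g|, \tag{1}$$
where $|\cdot|$ is the Euclidean norm.

We use two standard properties of (1); see [1]. First, $Y_\delta\mapsto\hat f_\lambda$ is nonexpansive in the supremum norm. It commutes with translations, so $\hat f_\lambda$ is Lipschitz. Second, for every $t$, the open set $E_t=\{\hat f_\lambda>t\}$ minimizes
$$J_t(E)=\lambda\operatorname{Per}(E)+\int_E(t-f_\delta-w) \tag{2}$$
among sets of finite perimeter.

Our only further assumption is local.

**Assumption 1.** $B$ is a closed ball of radius less than $1/4$. On a neighborhood of $B$, the function $f$ is twice continuously differentiable and $\nabla f\ne0$.

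On $B$, let $\kappa=\operatorname{div}(\nabla f/|\nabla f|)$ be the mean curvature of the level surfaces. Constants $c,C>0$ depend only on $d,K,f,B$, and $n$ is sufficiently large. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $Ce^{-c\ell^2}$.

## 3 The Local Rate

Define
$$\varepsilon=\big(n\lambda^{(d-1)/2}\big)^{-1/3}.$$
We begin with a bound that holds at all points of $B$ simultaneously.

**Theorem 1.** Suppose Assumption 1 holds and $\delta\ell^7\le\lambda\le\ell^{-3}$. Then, with overwhelming probability,
$$\sup_B|\hat f_\lambda-f|\le C(\lambda+\ell^4\varepsilon).$$

The theorem allows arbitrary jumps away from $B$. Its range starts at the usual tuning, which is $n^{-1/d}$ times a power of $\log n$. There it gives the rate $n^{-\min\{(d+1)/(6d),\,1/d\}}$ up to logarithms, already faster than the global rate when $d\ge3$.

Both terms are necessary, even when the error is averaged over $B$.

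**Theorem 2.** Under the conditions of Theorem 1, suppose also that $\kappa$ is not identically zero on $B$. Then
$$\mathbb E\int_B|\hat f_\lambda-f|\ge c(\lambda+\ell^{-9}\varepsilon).$$

This lower bound holds for each fixed $f$ satisfying the conditions. Together, the theorems show that the error in $L^p(B)$ has order $\lambda+\varepsilon$, up to logarithms, for every $1\le p\le\infty$.

**Remark 1 (A Heuristic for the Exponent).** Displacing a level surface by a height $h$ costs about $\int(\lambda|\nabla h|^2+h^2)$ in (2). These terms balance at lateral distance $\sqrt\lambda$. The estimator therefore behaves like an average over a disk of radius $\sqrt\lambda$ tangent to the level surface. The thickness $u$ of the disk is the width of a stair. Equating $u$ with the noise level $(n\lambda^{m/2}u)^{-1/2}$ of that average gives $u=\varepsilon$.

**Remark 2 (The Method of Proof).** A uniform bound on the noise term in (2) charges a surface for everything it gains by fitting noise at fine scales. We instead bend the surface and the noise together, so that these gains cancel. The bent noise has the original law, so concentration limits how much the optimal value can change. This gives an approximate mean value inequality for the surface at every scale, and a maximum principle yields Theorem 1. For Theorem 2, the same deformation shows that a surface confined too tightly would often lose to its bent copy.

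### 3.1 Optimizing the Penalty

To find the best achievable rate, we must also consider penalties outside the range of Theorem 1.

**Theorem 3.** Suppose Assumption 1 holds and $\kappa$ is not identically zero on $B$. Let $\gamma_d=\min\{2/(d+5),\,1/d\}$. Then
$$\ell^{-C}n^{-\gamma_d}\le\inf_{\lambda>0}\mathbb E\sup_B|\hat f_\lambda-f|\le\ell^{C}n^{-\gamma_d}.$$
The upper bound is attained by $\lambda=\max\{n^{-2/(d+5)},\,\delta\ell^7\}$.

The following table compares the exponents of $1/n$.

| | $d=2$ | $d=3$ | $d=4$ | $d\ge5$ |
|---|---|---|---|---|
| Global rate over bounded variation [12, 18] | $1/4$ | $1/6$ | $1/8$ | $1/(2d)$ |
| Minimax rate, one derivative [19] | $1/4$ | $1/5$ | $1/6$ | $1/(d+2)$ |
| **Theorem 3** | $\mathbf{2/7}$ | $\mathbf{1/4}$ | $\mathbf{2/9}$ | $\mathbf{1/d}$ |
| Minimax rate, two derivatives [19] | $1/3$ | $2/7$ | $1/4$ | $2/(d+4)$ |

Thus total variation denoising benefits from a second derivative in every dimension $d\ge2$, but no choice of penalty gives the full benefit.

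### 3.2 Extension to Samples on a Grid

Suppose instead that $Y_i=f(x_i)+\xi_i$, where the $x_i$ form a regular grid with an odd number $n^{1/d}$ of points per side and the $\xi_i$ are independent standard normals. Take $K(x)\propto\exp(-1/(1-|x|^2))$ on the unit ball and $\delta=n^{-1/d}\ell^3$. In (1), replace $Y_\delta$ by $n^{-1}\sum_iY_iK_\delta(\cdot-x_i)$.

**Corollary 1.** Theorems 1–3 hold for this estimator.

## 4 Other Guarantees for Total Variation and Related Work

**Global Risk Bounds.** Hütter and Rigollet [12] and Sadhanala, Wang and Tibshirani [18] determine worst-case rates for the anisotropic penalty on a grid. Chatterjee and Goswami [6] obtain faster rates for certain piecewise constant images. In the white noise model, del Álamo, Li and Munk [7] prove near-minimax bounds for a constrained total variation estimator. These results concern integrated error over rough or piecewise constant classes.

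**Local Behavior.** Univariate local theory is developed in [2, 4, 14]. Chatterjee and Ghoshal [5] give a pointwise min-max representation on general graphs. Zhang [20] studies elementwise error, risk and level sets in two dimensions. For the isotropic penalty, Chambolle et al. [3] prove convergence of level lines when the $L^2$ norm of the noise is small relative to $\lambda$. Here that norm is much larger than $\lambda$. We know of no earlier result giving the rates in Theorems 1–3.

**Surfaces in Random Environments.** Problem (2) is a random-field interface problem, and Remark 1 is a version of the scaling argument of Grinstein and Ma [11]. The closest work in technique is that of Dembin, Elboim, Hadas and Peled [8] and Dembin, Elboim and Peled [9]. They control lattice height functions with quadratic energy by shifting the environment and applying concentration to the optimal value. We take that strategy from them. Otto, Palmieri and Wagner [15] study curves with quadratic energy, and Ried and Wagner [16] study regularity of almost length-minimizing random curves.

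A vertical shift is not enough in our setting, because it distorts the correlations of $w$ to first order. We use a deformation that is infinitesimally rigid on a reference plane. This lets us work with the exact perimeter, without assuming that level surfaces are graphs.

## 5 Discussion, Limitations, and Conclusions

We have identified the polynomial order of the local error of isotropic total variation denoising, its dependence on the penalty, and its optimum. The logarithmic factors are not optimized. The lower bounds concern the error over a ball, which can be fixed arbitrarily small, and not the error at a prescribed point. The proofs use Gaussian noise and the rotation invariance of both the kernel and the penalty, so they do not cover the anisotropic graph penalty or finite-difference discretizations. Critical points of $f$ and the limit distribution of the error remain to be treated.

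# Supplementary Materials

## Outline of Supplementary Materials

- Appendices A.1–A.3 establish a preliminary error bound, two facts about flat level sets, and the deformation identity.
- Appendices A.4–A.7 prove Theorems 1–3 and Corollary 1.

## A Omitted Proofs

Fix a slightly larger concentric ball $B'\supset B$ satisfying Assumption 1. We use only the following properties of $f_\delta$. It is deterministic, smooth and bounded. Near $B'$, it has bounded first and second derivatives and $|f_\delta-f|\le C\delta^2$.

We write $\hat f=\hat f_\lambda$, and $\lesssim$ and $\asymp$ hide constants. Standard facts about sets of finite perimeter are in [13]. We denote the reduced boundary by $\partial^*E$ and its outer normal by $\nu$.

### A.1 A Preliminary Bound

**Lemma 1.** Let $v(x)=n^{-1/2}W(q(\cdot,x))$ be almost surely bounded, where $|q(x',x)|\le\sigma\delta^{-d}\mathbf 1\{|x-x'|\le2\delta\}$. Then w.o.p., for all $g$ of bounded variation,
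$$\Big|\int gv\Big|\le C\sigma\delta\ell^2\big(\mathrm{TV}(g)+\|g\|_1\big).$$

*Proof.* Each $v(x)$ has standard deviation at most $C\sigma$. Young's inequality gives $\operatorname{Var}\int gv\le C\sigma^2\|g\|_2^2/n$. Since $d\ge2$ and $n\delta^d\ge1$, the average of $v$ over a cube of side $2^{-j}$ has standard deviation at most $C\sigma\min\{1,2^j\delta\}$.

Let $P_j$ be averaging over dyadic cubes of side $2^{-j}$. A union bound shows that w.o.p.
$$\|P_jv\|_\infty\le C\sigma(\ell+j)\min\{1,2^j\delta\}\quad\text{for all }j\ge0.$$
The Poincaré inequality gives $\|P_{j+1}g-P_jg\|_1\le C2^{-j}\mathrm{TV}(g)$. Insert these bounds into
$$\int gv=\int g\int v+\sum_{j\ge0}\int(P_{j+1}g-P_jg)\,P_{j+1}v. \qquad\square$$

Put $\theta=\ell^{-4}$. A function supported in a ball of radius $1/4$ satisfies $\|g\|_1\lesssim\mathrm{TV}(g)$. So if $\lambda\ge\delta\ell^7$, then w.o.p.
$$\Big|\int gw\Big|\le\theta\lambda\,\mathrm{TV}(g)\quad\text{for all $g$ supported in a ball of radius }1/4. \tag{3}$$

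**Lemma 2.** Under the conditions of Theorem 1, (3) implies $\sup_{B'}|\hat f-f|\le C\sqrt\lambda/\ell$.

*Proof.* Let $\mu=\sqrt\lambda/\ell$, so that $\lambda=o(\mu)$. Fix $x\in B'$ and a small constant $\rho$. Let $D_b$ be the open ball of radius $b$ centered at $x-(\rho-3\mu)\nabla f(x)/|\nabla f(x)|$. Taylor's theorem gives $f_\delta\le t-\mu$ on $D_\rho$, where $t=f(x)+C\mu$.

Set $A_b=E_t\cap D_b$ and $\alpha(b)=|A_b|$. Comparing $E_t$ with $E_t\setminus D_b$ in (2) gives, for almost every $b\in[\rho/2,\rho]$,
$$(1-\theta)\operatorname{Per}(A_b)+\mu\alpha/\lambda\le2\alpha'. \tag{4}$$
Apply the divergence theorem on $A_b$ to the linear radial field that has unit length on $\partial D_b$. It gives $\operatorname{Per}(A_b)\ge2\alpha'-d\alpha/b$. Substituting in (4) yields $\alpha'\ge\mu\alpha/(4\theta\lambda)$, so $\alpha(\rho-\mu)\le e^{-\ell^2/4}$.

By (4) and the isoperimetric inequality, $(\alpha^{1/d})'\ge c$ wherever $\alpha>0$. Hence $\alpha(\rho-2\mu)=0$. Since $E_t$ is open, $x\notin E_t$, which means $\hat f(x)\le f(x)+C\mu$. Replacing $(f,W)$ by $(-f,-W)$ gives the other side. $\square$

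### A.2 Flat Level Sets

Fix $x_0\in B'$ and put $t=f(x_0)$ and $k=|\nabla f(x_0)|$. Use orthonormal coordinates $(y,z)\in\mathbb R^m\times\mathbb R$ centered at $x_0$ in which $\nabla f(x_0)=(0,-k)$. Let $Q_r=\{|y|<r,\ |z|<r\}$. For $\delta\le r\le c$,
$$t-f=kz+O(r^2),\qquad t-f_\delta=kz+O(r^2)\qquad\text{on }Q_{4r}. \tag{5}$$

Call $E$ *$U$-flat in $Q$* if it agrees with $\{z<0\}$ on $Q\cap\{|z|>U\}$, up to a null set. Its height is
$$h(y)=\int_{-U}^{U}\big(\mathbf 1_E(y,z)-\mathbf 1_{\{z<0\}}\big)\,dz\in[-U,U].$$
We always choose deterministic $U$ and $r$ with
$$2\delta\le U\le c_0r,\qquad r^2\le U, \tag{6}$$
where $c_0$ is a small constant.

**Lemma 3.** Suppose (3) and (6) hold, $r^2\le\lambda$, and $E=E_t$ is $U$-flat in $Q_{4r}$. Then
$$\operatorname{Per}(E;Q_{3r})\lesssim r^m,\qquad \int_{\partial^*E\cap Q_{3r}}(1-\nu_z)\lesssim(U/r+\theta)r^m.$$

*Proof.* Choose $b\in(3r,4r)$ with $\operatorname{Per}(E;\partial Q_b)=0$. Let $F$ agree with $\{z<0\}$ inside $Q_b$ and with $E$ outside. Let $\omega_m$ be the volume of the unit ball in $\mathbb R^m$. Minimality and (5) give, for any $\lambda>0$,
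$$\lambda\operatorname{Per}(E;Q_b)\le\lambda\omega_mb^m+C\lambda Ur^{m-1}+CU^2r^m+\Big|\int(\mathbf 1_E-\mathbf 1_F)w\Big|. \tag{7}$$
By (3), the last term is at most $\theta\lambda(\operatorname{Per}(E;Q_b)+Cr^m)$. Also $U^2/\lambda\le U/r$. Thus $\operatorname{Per}(E;Q_b)\le\omega_mb^m+C(U/r+\theta)r^m$. Finally, $\int_{\partial^*E\cap Q_b}\nu_z=\omega_mb^m$ by the divergence theorem. $\square$

**Lemma 4.** For all $\eta>0$ and $R\ge1$ there are $M$ and $\theta_0>0$ with the following property. Suppose $E$ is $1$-flat in $Q_M$, and $\operatorname{Per}(E;D)\le(1+\theta_0)\operatorname{Per}(F;D)$ whenever $D\subset Q_M$ is a ball and $E\triangle F\Subset D$. Then for some $z_0$, up to null sets in $Q_{2R}$,
$$\{z<z_0-\eta\}\subset E\subset\{z<z_0+\eta\}.$$

*Proof.* Otherwise there are counterexamples with $M\to\infty$ and $\theta_0\to0$. Adding or removing balls gives uniform local perimeter bounds. As at the end of Lemma 2, it also gives a density bound: if $E$ or its complement has positive measure in a ball of radius $b$, it has measure at least $cb^d$ in the concentric ball of radius $2b$.

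A subsequence converges in $L^1_{\rm loc}$. The limit locally minimizes perimeter, by the usual gluing of a competitor across a sphere on which the traces converge. It lies between two parallel half-spaces. A nontrivial entire perimeter minimizer containing a half-space is a half-space [10, Theorem 17.4], so the limit is $\{z<z_0\}$. The density bound turns $L^1_{\rm loc}$ convergence into the claimed inclusions, a contradiction. $\square$

### A.3 Bending the Noise

Let $\phi$ be a smooth, radial, radially nonincreasing probability density on $\mathbb R^m$ that is positive exactly on the open unit ball. Write $\phi_r=r^{-m}\phi(\cdot/r)$. Let $\psi$ be the radial solution of
$$\Delta\psi=\phi-\phi_{1/2}$$
that vanishes outside the unit ball, and write $\psi_r=r^{-m}\psi(\cdot/r)$. Its radial derivative at radius $b$ is a positive constant times $b^{1-m}\int_{|y|<b}(\phi-\phi_{1/2})\le0$. It follows that $0\le\psi\le C\phi$ and $\int\psi>0$.

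Assume (6) and let $|a|\le U$. Let $\chi$ be a smooth $[0,1]$-valued cutoff supported in $(-1,1)$ and equal to one on $[-1/2,1/2]$. Define
$$s(y)=\psi(y/r),\qquad V(y,z)=\chi(z/r)\big(-z\nabla s(y),\ s(y)\big),\qquad T=\mathrm{id}+aV.$$
Since $|V|\lesssim1$ and $|\nabla V|\lesssim1/r$, the map $T$ is a $2$-bi-Lipschitz diffeomorphism equal to the identity outside $Q_r$.

On $|z|\le r/2$, the symmetric part of $\nabla V$ is $\operatorname{diag}(-z\nabla^2s,\,0)$. Put $\tau=|a|U/r^2$ and $j_T=\det\nabla T$. For $x,x'\in Q_{4r}\cap\{|z|\le2U\}$, we obtain
$$|Tx-Tx'|=(1+O(\tau))|x-x'|,\qquad j_T(x)=1+O(\tau). \tag{8}$$
In the same region, the Jacobian of $T$ along a hyperplane with normal $\nu$ is
$$1-az\Delta s+az\,\nabla^2s(\nu_y,\nu_y)+O(a^2/r^2)=1+O(\tau). \tag{9}$$

Define $W'(g)=W(j_T^{1/2}\cdot g\circ T)$. This is again white noise. It agrees with $W$ outside $Q_r$, and inside $Q_r$ it depends only on $W|_{Q_r}$. Let $w'$ be the corresponding smoothed noise. Let $H=\{z<0\}\cap Q_{2r}$ and recenter the objective:
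$$I(E;W)=\lambda\operatorname{Per}(E)+\int_E(t-f_\delta)-\int(\mathbf 1_E-\mathbf 1_H)w.$$
This has the same minimizers as (2).

Set $v=j_T\cdot w'\circ T-w$ and $N=\int_Hw'-\int_{TH}w'$. The field $v$ vanishes outside $Q_{2r}$. A change of variables gives the exact identity
$$\begin{aligned}I(TE;W')-I(E;W)={}&\lambda[\operatorname{Per}(TE)-\operatorname{Per}(E)]+\int(\mathbf 1_{TE}-\mathbf 1_E)(t-f_\delta)\\&-\int_{Q_{2r}}(\mathbf 1_E-\mathbf 1_H)v+N.\end{aligned} \tag{10}$$

The kernel of $v$ is
$$q(x',x)=j_T(x)\,j_T(x')^{1/2}K_\delta(Tx-Tx')-K_\delta(x-x').$$
Because $K$ is radial, (8) shows that $v\mathbf 1_{\{|z|\le U\}}$ satisfies the hypothesis of Lemma 1 with $\sigma=C\tau$.

Also, $H\triangle TH$ is the region between $z=0$ and $z=as(y)$. Therefore $N$ is a centered Gaussian with
$$\operatorname{Var}N\lesssim|a|r^m/n,\qquad\text{and}\qquad\operatorname{Var}N\asymp ar^m/n\ \text{ if }a\ge C\delta. \tag{11}$$

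**Lemma 5.** Suppose (6) holds, $\lambda\ge\delta\ell^7$ and $r^2\le\lambda$. Then w.o.p., if $E=E_t$ is $U$-flat in $Q_{4r}$,
$$I(TE;W')-I(E;W)=a\int h\,(ks-\lambda\Delta s)+N+O\Big(|a|\lambda r^{m-2}\Big[|a|+\frac{U^2}r+\theta U+\frac{r^4}\lambda\Big]\Big).$$

*Proof.* We estimate the first three terms of (10). For smooth $g(y)$ supported in $|y|\le r$, the divergence theorem gives
$$\int_{\partial^*E\cap Q_r}zg\,\nu_z=\int hg.$$
Combine this with (9), Lemma 3 and $|\nu_y|^2\le2(1-\nu_z)$ to obtain
$$\operatorname{Per}(TE)-\operatorname{Per}(E)=-a\int h\Delta s+O\big(\tau(U/r+\theta)r^m+a^2r^{m-2}\big).$$

Next put $F=t-f_\delta$. On $Q_r$ we have $|F|\lesssim r$, so
$$j_T\cdot F\circ T-F=a\operatorname{div}(FV)+O(a^2/r).$$
On $\partial^*E\cap Q_r$ we have $F=kz+O(r^2)$ and $V\cdot\nu=s\nu_z+O(U/r)$. Hence the second term of (10) equals
$$ak\int hs+O\big(|a|r^m[\,|a|+U^2/r+r^2\,]\big).$$

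By Lemmas 1 and 3, the third term is w.o.p. $O(\tau\delta\ell^2r^m)=O(\tau\theta\lambda r^m)$. Collect the errors using $r^2\le\lambda$. $\square$

**Lemma 6.** Let $\mathcal F$ be a deterministic nonempty class of finite perimeter sets satisfying $|(E\triangle H)\cap Q_{2r}|\le A$. Put $G(W)=\inf_{E\in\mathcal F}I(E;W)$. Then for $u>0$,
$$\mathbb P\big(|G(W')-G(W)|>2u\sqrt{A/n}\big)\le4e^{-u^2/2}.$$

*Proof.* Condition on the noise outside $Q_r$. Then $G(W)$ is the infimum of a Gaussian process whose variances are
$$n^{-1}\|K_\delta*(\mathbf 1_E-\mathbf 1_H)\|_{L^2(Q_r)}^2\le A/n.$$
By Gaussian concentration, it is within $u\sqrt{A/n}$ of its conditional mean except with probability $2e^{-u^2/2}$. The variable $G(W')$ has the same conditional law. $\square$

### A.4 Proof of Theorem 1

**Step 1: a mean value inequality.** Suppose $U\ge\lambda+\ell^4\varepsilon$ and $U/c_0\le r\le\sqrt\lambda$, so (6) holds. We claim that w.o.p., if $E_t$ is $U$-flat in $Q_{4r}$, then
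$$\int h(\phi_r-\phi_{r/2})\ge\frac{kr^2}\lambda\int h\psi_r-C\Big(\frac{U^2}r+\frac U{\ell^2}+\frac{r^4}\lambda\Big). \tag{12}$$

Take $a=-U/\ell^2$, and let $\mathcal F$ consist of the sets that are $(1+\sup\psi)U$-flat in $Q_{4r}$. Both $E_t$ and $TE_t$ belong to $\mathcal F$, and $G(W)=I(E_t;W)$. By Lemma 6 and (11), w.o.p.
$$I(TE_t;W')-I(E_t;W)-N\ge G(W')-G(W)-N\ge-C\ell\sqrt{Ur^m/n}.$$
Apply Lemma 5 and divide by $|a|\lambda r^{m-2}$. Since $r^{2-m}\Delta s=\phi_r-\phi_{r/2}$, we obtain (12) with the additional error
$$C\ell^3U\Big(\frac{r^{4-m}}{n\lambda^2U^3}\Big)^{1/2}.$$
If $m\le4$, then $r^{4-m}/(n\lambda^2)\le\varepsilon^3\le\ell^{-12}U^3$. If $m>4$, then $r\ge\lambda$ gives $r^{4-m}/(n\lambda^2)\le\lambda^3/(n\lambda^d)\le\ell^{-12}U^3$. In both cases the additional error is $O(U/\ell^2)$, proving (12).

**Step 2: a maximum principle.** We claim there are constants $\eta>0$ and $C_1$ with the following property. Suppose
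$$C_1(\lambda+\ell^4\varepsilon)\le U\lesssim\sqrt\lambda/\ell.$$
Then w.o.p., if $E_t$ is $U$-flat in $Q_{4\sqrt\lambda}$, it has no point in $Q_{2U}$ with $z>(1-2\eta)U$.

Let $R\ge1/c_0$ be a large constant and $\beta$ a small one. Set $r_j=2^jRU$ for $0\le j\le L$, where $\beta\sqrt\lambda/2<r_L\le\beta\sqrt\lambda$. Thus $1\le L\lesssim\ell$. Define
$$\Gamma_j=\int(U-h)\phi_{r_j}\ge0.$$
Since $\psi\le C\phi$, we have $\int h\psi_{r_j}\ge cU-C\Gamma_j$. So (12) gives, for $1\le j\le L$,
$$\Gamma_j\le\Gamma_{j-1}+\frac{r_j^2}\lambda(C\Gamma_j-cU)+b_j,\qquad b_j\ge0,\quad\sum_jb_j\lesssim\frac UR+\frac U\ell+\lambda. \tag{13}$$
Fix $\beta$ small enough. Summing (13) gives $\max_j\Gamma_j\le2(\Gamma_0+\sum_jb_j)$. Using (13) once more at $j=L$ then gives
$$U\le C_2\big(\Gamma_0+U/R+U/\ell+\lambda\big), \tag{14}$$
where $C_2$ does not depend on $R$.

Choose $\eta$ small and $R$ large so that $C_2(4\eta+1/R)<1/2$, and take $M$ from Lemma 4. Let $D\subset Q_{MU}$ be a ball and $E_t\triangle F\Subset D$. On $D$ we have $|t-f_\delta|\lesssim MU$, and also $|E_t\triangle F|\lesssim MU\operatorname{Per}(E_t\triangle F)$. Minimality and (3) give
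$$\operatorname{Per}(E_t;D)-\operatorname{Per}(F;D)\le(\theta+CM^2U^2/\lambda)\big(\operatorname{Per}(E_t;D)+\operatorname{Per}(F;D)\big).$$
The coefficient tends to zero, so Lemma 4 applies after rescaling by $U$.

If the open set $E_t$ had a point in $Q_{2U}$ with $z>(1-2\eta)U$, Lemma 4 would give $h\ge(1-4\eta)U$ on $|y|<RU$. Then $\Gamma_0\le4\eta U$, contradicting (14) when $C_1$ is large. This proves the claim.

**Step 3: iteration.** Suppose $|\hat f-f|\le e$ on a concentric ball $B''\subset B'$, where $C_3(\lambda+\ell^4\varepsilon)\le e\lesssim\sqrt\lambda/\ell$ and $C_3$ is large. Let $x\in B''$ be at distance at least $C\sqrt\lambda$ from $\partial B''$. From a fixed $n^{-2}$-net of $B'$, choose the point $x_0$ nearest to
$$x+(1-\eta)e\,\nabla f(x)/|\nabla f(x)|^2.$$

Use the coordinates at $x_0$. By (5), $E_t$ is $U$-flat in $Q_{4\sqrt\lambda}$ with $U=(e+C\lambda)/k$. The point $x$ lies in $Q_{2U}$ and has
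$$z=(1-\eta+o(1))e/k>(1-2\eta)U.$$
Step 2 gives $x\notin E_t$, so
$$\hat f(x)\le f(x_0)\le f(x)+(1-\eta/2)e.$$
The opposite inequality follows by symmetry.

Start from Lemma 2 and repeat. After $O(\ell)$ steps the bound is at most $C_3(\lambda+\ell^4\varepsilon)$. The radius has decreased by $O(\ell\sqrt\lambda)=o(1)$, so the final ball contains $B$. All net points, error levels and scales are deterministic, and there are polynomially many of them. A union bound completes the proof. $\square$

### A.5 Proof of Theorem 2

We treat the two terms separately.

**Lemma 7.** Suppose $\kappa\not\equiv0$ on $B$. For every $\lambda\ge\delta\ell^7$, (3) implies $\int_B|\hat f-f|\ge c\min\{\lambda,1\}$.

*Proof.* Otherwise there is a sequence $n\to\infty$, with penalties and noise realizations satisfying (3), along which $\int_B|\hat f-f|=o(\min\{\lambda,1\})$.

Fix a smooth $\zeta$ supported in the interior of $B$. Fix a smooth $[0,1]$-valued $\chi_0$, also supported there, that equals one near the support of $\zeta$. Put $u=\chi_0(f-\hat f)+\zeta$. Optimality in (1) gives
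$$\mathrm{TV}(\hat f+u)-\mathrm{TV}(\hat f)\ge\lambda^{-1}\int(Y_\delta-\hat f)u.$$
The left side is at most $\int\chi_0|\nabla(f+\zeta)|-\int\chi_0|\nabla\hat f|+o(1)$.

On the right, write $Y_\delta-\hat f=(f-\hat f)+(f_\delta-f)+w$ and discard the nonnegative term $\lambda^{-1}\int\chi_0(f-\hat f)^2$. By (3), what remains is at least $-\theta\int\chi_0|\nabla\hat f|-o(1)$. Lower semicontinuity now gives
$$\int\chi_0|\nabla(f+\zeta)|\ge\int\chi_0|\nabla f|.$$
This also holds for every real multiple of $\zeta$. Differentiating at zero gives $\int\kappa\zeta=0$ for all $\zeta$, a contradiction. $\square$

**Lemma 8.** There is $c_1>0$ with the following property. Assume (6) and $C\delta\le a\le U$. Let $\mathcal F$ consist of the sets that are $U$-flat in $Q_{4r}$ and satisfy $|(E\triangle H)\cap Q_{2r}|\le c_1ar^m$. Suppose that, with probability $1-o(1)$,
$$E_t\in\mathcal F\quad\Longrightarrow\quad I(TE_t;W')-I(E_t;W)\le N+o\big(\sqrt{ar^m/n}\big). \tag{15}$$
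Then $\mathbb P(E_t\notin\mathcal F)\ge1/20$.

*Proof.* Let $\sigma_N^2=\operatorname{Var}N\asymp ar^m/n$. For small $c_1$, Lemma 6 gives $|G(W')-G(W)|\le\sigma_N/2$ with probability at least $0.99$. Also $\mathbb P(N\le-\sigma_N)>0.15$. These two events and (15) hold together with probability at least $0.14-o(1)$.

Let $E_t'$ be the level set computed from $W'$. On this intersection, if both $E_t$ and $E_t'$ were in $\mathcal F$, then
$$-\sigma_N/2\le G(W')-G(W)\le I(TE_t;W')-I(E_t;W)\le-(1-o(1))\sigma_N,$$
which is impossible. The two level sets have the same law, so each falls outside $\mathcal F$ with probability at least $0.07-o(1)$. $\square$

We now prove the theorem. Set $a=\ell^{-9}\varepsilon$. By Lemma 7, we may assume $\lambda\le c_2a$ for a small constant $c_2$. Take $r=\sqrt\lambda$ and $U=C\ell^4\varepsilon$. Condition (6) holds, because
$$U/r\lesssim\ell^4(n\lambda^{(d+2)/2})^{-1/3}\le\ell^4(n\lambda^d)^{-1/3}=o(1).$$

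Consider any $x_0$ with $Q_{4r}\subset B$. By Theorem 1, $E_t$ is w.o.p. $U$-flat there. All terms other than $N$ in Lemma 5 are $O(aUr^m)$, and
$$\frac{aUr^m}{\sqrt{ar^m/n}}=U\sqrt{a/\varepsilon^3}\lesssim\ell^{-1/2}.$$
Thus Lemma 8 applies and gives $\mathbb E|(E_t\triangle H)\cap Q_{2r}|\ge car^m$. By (5), $|(\{f>t\}\triangle H)\cap Q_{2r}|\lesssim\lambda r^m$. For small $c_2$, it follows that
$$\mathbb E\big|(E_t\triangle\{f>t\})\cap Q_{2r}\big|\ge car^m.$$

For each $t$ in a fixed interval, we can place $cr^{-m}$ disjoint such cylinders inside $B$, centered on $\{f=t\}$. Therefore
$$\mathbb E\int_B|\hat f-f|=\int\mathbb E\big|(E_t\triangle\{f>t\})\cap B\big|\,dt\ge ca. \qquad\square$$

### A.6 Proof of Theorem 3

The upper bound follows from Theorem 1 with the stated $\lambda$. The failure event contributes negligibly, since $\|\hat f\|_\infty\le\|Y_\delta\|_\infty$ and the latter has a second moment that is at most polynomial in $n$.

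For the lower bound, note that $\max\{\lambda,\varepsilon\}\ge n^{-2/(d+5)}$ always. Thus Theorem 2 covers $\delta\ell^7\le\lambda\le\ell^{-3}$, and Lemma 7 covers larger $\lambda$. It remains to treat $\lambda<\delta\ell^7$. Let $x_0$ be the center of $B$.

**The case $d\le4$.** Take $a=U=n^{-2/(d+5)}/\ell$ and $r^2=c_3a$, with $c_3$ small. Then $\delta\ell^7=o(a)$, condition (6) holds, and $\tau\lesssim a$. By Markov's inequality, with probability $1-o(1)$, the integrals of $|w|$ and $|v|/\tau$ over $Q_{4r}\cap\{|z|\le U\}$ are at most $\ell Ur^m$.

On this event, suppose $E_t$ is $U$-flat in $Q_{4r}$. Inequality (7) gives $\lambda\operatorname{Per}(E_t;Q_{3r})\lesssim\ell ar^m$. By (9), the first term of (10) is $O(\ell a^2r^m)$. The second is $O(a^2r^m)$, since $TE_t\triangle E_t\subset Q_r\cap\{|z|\le CU\}$. The third is $O(\ell a^2r^m)$. Moreover,
$$\frac{(\ell a^2r^m)^2}{ar^m/n}\lesssim\ell^2na^{(d+5)/2}=o(1).$$
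So (15) holds, and Lemma 8 gives $\mathbb P(E_t\notin\mathcal F)\ge1/20$.

By (5), if $c_3$ is small, then $\sup_B|\hat f-f|\le c_3a$ implies $E_t\in\mathcal F$. The expected error is therefore at least $ca$.

**The case $d\ge5$.** Put $b=(n\delta^d)^{-1/2}\ge\ell^{-3d/2}$. Near the origin, $w(x_0+\delta\,\cdot)/b$ is a fixed continuous Gaussian field with positive variance. So with probability at least $c$, we have $w\ge b$ on the ball $D_0$ of radius $c\delta$ about $x_0$. On this event, $Y_\delta-t\ge b/2$ on $D_0$.

Set $\rho=\delta\ell^{8+2d}$ and $u=c_4\delta^2/\rho$, with $c_4$ small. Suppose $\sup_B|\hat f-f|\le ku/2$. Since $\rho^2=o(u)$, (5) shows that $E_t$ is $u$-flat in $Q_{3\rho}$. Let $D$ be the ball of radius $\rho$ centered at $(0,\,2u-\rho)$. Then $D\setminus E_t$ has positive volume and lies in $D_0$.

Every $F\subset D$ satisfies $\operatorname{Per}(F)\ge d|F|/\rho$, with equality for $F=D$. Submodularity of perimeter therefore gives
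$$J_t(E_t\cup D)-J_t(E_t)\le(d\lambda/\rho-b/2)\,|D\setminus E_t|<0.$$
This contradicts minimality. Hence the expected error is at least $cu\ge\ell^{-C}n^{-1/d}$. $\square$

### A.7 Proof of Corollary 1

Realize $\xi_i=W(e_i)$, where the $e_i$ are the orthonormal Dirichlet kernels centered at the grid points. The noise in the interpolated data at $x$ is then $n^{-1/2}W(\Pi K_\delta(x-\cdot))$, where $\Pi$ is trigonometric interpolation.

The chosen kernel satisfies $|\hat K(\omega)|\le Ce^{-c|\omega|^{1/2}}$. So the Fourier coefficients of $K_\delta$ beyond the Nyquist frequency have absolute sum $O(e^{-c\ell^{3/2}})$, even after multiplication by any fixed power of the frequency. Sobolev embedding and Gaussian concentration show that this noise differs from $w$ by at most $1/n$ in supremum norm, both in expectation and w.o.p. By nonexpansiveness, replacing it with $w$ changes the estimator by no more than that.

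The same Fourier bound shows that the interpolation weights locally reproduce affine functions, with two derivatives, up to an error $O(e^{-c\ell^{3/2}})$. By Taylor's theorem, the interpolated signal has all the properties of $f_\delta$ listed at the start of Appendix A. The proofs therefore apply. $\square$
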